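\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\allowdisplaybreaks
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\Stab}{\mathsf{Stab}_{n,p}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_p}
\newcommand{\spair}[2]{\langle #1,#2\rangle_{\mathrm{sp}}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\mid #2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

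\title{Partial Stabilizer Learning under Arbitrary Constraints and the Size of the Copy-Rate Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner holds $k$ copies of a uniformly random pure stabilizer state of $n$ qudits of prime dimension $p$ and must report partial information about it. About $n$ copies identify the state. We study when fewer copies suffice, and how many.

First, for every task, saving $s$ copies requires on the order of $p^s$ correct reports per state. In particular, no function of the state, not even one bit, can be predicted noticeably better than by guessing until $k=n-O(1)$. Second, suppose that the learner must find a $j$-dimensional stabilizer subgroup in an arbitrary prescribed family. Up to an error of $j+O(1)$, the number of copies needed is the smaller of $n$ and the number of uniformly random Pauli operators needed to generate a member of the family. This gives the copy rate of every such task with $j=o(n)$. Third, for all $j$, finding $j$ independent stabilizers that commute with $w$ prescribed independent Pauli operators takes $\min\{n,w+2j\}+O(1)$ copies, whether or not the prescribed operators commute with each other.

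Thus each linear constraint costs one copy and each stabilizer costs two, until the total reaches $n$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Identifying an unknown stabilizer state of $n$ qudits takes linearly many copies. Bell sampling and its qudit extension use $O(n)$ copies \cite{Montanaro,ADIS}, and collective measurements succeed with $n+O(1)$ \cite{HL,CCLW}. A learner often wants much less than the whole state: one bit about it, a few of its stabilizers, a stabilizer of low weight, or stabilizers that survive a later measurement. We ask which of these targets can be learned from fewer than $n$ copies.

Hayashi and Lu \cite{HL} answered this question for one target. Given $n-m$ commuting Pauli observables, their learner must report $m$ further independent stabilizers that commute with all of them. When $m$ is linear in $n$, the task cannot be solved at any copy rate $k/n$ below one, so there is no copy-rate discount. Other targets do have a discount, since a constant number of copies already yields one random stabilizer. Our main theorem explains the difference. Its three parts hold for every prime $p$, with constants that depend only on $p$.

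The first part applies to every task with a classical report. If a random state has on average $A$ correct reports, then $k$ copies improve on blind guessing by at most $O(\sqrt{Ap^{k-n}})$. Hence no single-valued target has a discount, however coarse it is. With $n-s$ copies, every function of the state is predicted with advantage $O(p^{-s/2})$. With $n+s$ copies, the whole state is recovered with error $O(p^{-s})$.

The second part measures the discount when the learner must find a stabilizer subgroup in an arbitrary family $\cF$ of $j$-dimensional commuting Pauli groups. We compare this task with a classical experiment that involves no state. Draw independent Pauli operators uniformly at random, and let $\tau(\cF)$ be the median number needed before the group they generate contains a member of $\cF$. The copy threshold is $\min\{n,\tau(\cF)\}$, up to $j+O(1)$. For $j=1$ this shows that the first part is tight. For example, a qubit stabilizer of weight at most $\delta n$, with $\delta\le3/4$, has copy rate $2-h_2(\delta)-\delta\log_23$ whenever this number is below one. Here $h_2$ is the binary entropy.

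The third part removes the error $j$ for linear constraints. Finding $j$ independent stabilizers that commute with $w$ prescribed independent Pauli operators takes
\[
 \min\{n,\;w+2j\}+O(1)
\]
copies. Bell sampling yields one random stabilizer per two copies and needs about $2(w+j)$ copies for this task. A collective measurement therefore halves the cost of the constraints, but below $n$ copies it cannot reduce the cost of the stabilizers. In the setting of \cite{HL}, the discount disappears as soon as half of the $m$ complementary stabilizers are requested.

Previous converses concern more specific targets. For qubits, Chang, Caro, Larocca, and West \cite{CCLW} determine the cost of complete identification up to an additive constant. Hayashi and Lu \cite{HLcurve} compute its exact success probability from the spectrum of the stabilizer Gram matrix. Bansal, Caro, and Mahajan \cite{BCM} prove a linear lower bound for cloning. These results do not bound the cost of one bit or one subgroup. The converse of \cite{HL} requires commuting constraints and the full complementary report, assumes that $m$ is linear in $n$, and locates the threshold to within $o(n)$. Our bounds remove all four restrictions.

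The proof first replaces pairs of copies by uniform superpositions over the stabilizer subspace. This step rests on the interconversion of a stabilizer state and its complex conjugate, an idea used for qudit Bell sampling in \cite{ADIS}. The resulting Gram matrix belongs to the dual polar association scheme, whose spectrum is classical \cite{Stanton,BCN}. A Hilbert--Schmidt estimate, similar in spirit to collision arguments for entropic security \cite{DS}, then gives the first part. For the other two converses, we show that a correct report of a subgroup must come almost entirely from an explicit subspace attached to it. We bound the total weight of these subspaces by a fractional cover or, for linear constraints, by a rank argument.

For achievability, we reweight the superposition toward acceptable stabilizers, as in quantum rejection sampling \cite{ORR}. The main point is that the reweighting is nearly an isometry on the span of the input states, so no postselection is needed. Its defect at $k$ copies is bounded by the variance of a classical experiment with about $k$ random stabilizers, twice as many as Bell sampling provides. The two directions are joined by the duality between fractional covers and spread measures, which we borrow from the theory of expectation thresholds \cite{Talagrand,FKNP}. Thresholds for random subspaces were studied by Rossman \cite{Rossman}.

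Section~\ref{sec:tasks} defines the tasks and states the main theorem. Section~\ref{sec:auxiliary} introduces the auxiliary model and its spectrum. Section~\ref{sec:converse} proves the converses, and Section~\ref{sec:direct} proves the direct bound and assembles the theorem. Section~\ref{sec:special} treats particular tasks and the verification game, and Section~\ref{sec:outlook} records what remains open.

\section{Operational tasks and main theorem}
\label{sec:tasks}

Fix a prime $p$. Throughout, $C$ and $c$ denote positive constants that depend only on $p$ and may change between occurrences. Put $\kappa:=\prod_{a\ge1}(1-p^{-a})$. The Gaussian binomial coefficients satisfy $\gb{m}{d}\le\kappa^{-1}p^{d(m-d)}$.

\subsection{Stabilizer states and Lagrangian subspaces}

Let $V=\F_p^{2n}$ carry the standard symplectic form $\spair{\cdot}{\cdot}$, and write $U^\perp$ for the symplectic complement of a subspace $U$. Choose a Pauli operator for each $v\in V$, with the identity for $v=0$. Let $\Stab$ be the set of pure stabilizer states. A state $x\in\Stab$, with density operator $\rho_x=\ket x\!\bra x$, is specified by a Lagrangian subspace $L_x$ and the eigenvalues $\chi_x(v)$ for $v\in L_x$. There are $p^n$ states above each Lagrangian $L$. Their eigenvalue assignments are obtained from any one of them by multiplying by the characters of $L$.

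Let $\Lambda_n$ be the set of Lagrangian subspaces, and put $r(L,L'):=n-\dim(L\cap L')$. We use two standard identities:
\begin{align}
 |\braket{x}{x'}|^2
 &=p^{-n}\sum_{v\in L_x\cap L_{x'}}\chi_x(v)\overline{\chi_{x'}(v)}
 \ \in\ \{0,\,p^{-r(L_x,L_{x'})}\},
 \label{eq:overlap}\\
 \sum_{L'\in\Lambda_n}z^{r(L,L')}
 &=\sum_{r=0}^n\gb{n}{r}p^{r(r+1)/2}z^r
 =\prod_{a=1}^n(1+p^az).
 \label{eq:shells}
\end{align}
The overlap formula and the count of Lagrangians at distance $r$ are proved in \cite[Section~10]{HL}. The last equality is the $q$-binomial theorem.

For an isotropic subspace $U$ of dimension $d$, let $\Lambda(U)$ be the set of Lagrangians containing $U$. Passing to $U^\perp/U$ identifies $\Lambda(U)$ with $\Lambda_{n-d}$ and preserves $r$. Equation~\eqref{eq:shells} at $z=1$ gives
\begin{equation}
 \frac{|\Lambda(U)|}{|\Lambda_n|}
 =\prod_{a=n-d+1}^n(1+p^a)^{-1}\le p^{-nd+d(d-1)/2}.
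 \label{eq:contain}
\end{equation}

\subsection{Report relations and stabilizer search}

A \emph{task} is a relation $R\subseteq\Stab\times\mathcal Y$, where $\mathcal Y$ is a finite report alphabet. The report $y$ is correct for $x$ when $(x,y)\in R$. The state $x$ is uniformly distributed, and the learner applies an arbitrary POVM to $k$ copies. The optimal success probability is
\[
 P_k(R):=\max_{\{M_y\}}\ \E_x\sum_{y:(x,y)\in R}\Tr[M_y\rho_x^{\otimes k}].
\]
It is nondecreasing in $k$, and $P_0(R)=\max_y\Pr\{(x,y)\in R\}$ is the value of guessing. Let
\[
 A(R):=\E_x\,|\{y:(x,y)\in R\}|
\]
be the mean number of correct reports, and let $P_\infty(R)$ be the probability that a correct report exists.

For $k\ge n+2$, complete identification has error at most $\kappa^{-1}p^{-(k-n-1)}/(1-p^{-(k-n-1)})$ \cite[Section~10]{HL}. Consequently every task satisfies, for all $k$,
\begin{equation}
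 P_k(R)\ge P_\infty(R)-Cp^{n-k}.
 \label{eq:identification}
\end{equation}

Let $\cF$ be a nonempty family of $j$-dimensional isotropic subspaces of $V$, with $j\ge1$. In \emph{stabilizer search} for $\cF$, the alphabet is $\cF$, and a report $K$ is correct when $K\subseteq L_x$. We write $P_k(\cF)$ for the optimum. One further copy reveals the eigenvalues on a correct $K$, so omitting them does not affect our bounds.

For $0\le t\le2n$, let $b_t(\cF)$ be the probability that a uniformly random $t$-dimensional subspace of $V$ contains a member of $\cF$. This subspace is not required to be isotropic. The \emph{random Pauli threshold} of $\cF$ is
\[
 \tau(\cF):=\min\{t:b_t(\cF)\ge1/2\}.
\]
Clearly $j\le\tau(\cF)\le2n$.

Finally, let $W\subseteq V$ be any subspace of dimension $w$, and let $1\le j\le n-w$. We denote by $\cF_{W,j}$ the family of $j$-dimensional isotropic subspaces of $W^\perp$. Since
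\begin{equation}
 \dim(L\cap W^\perp)=n-w+\dim(L\cap W)\qquad(L\in\Lambda_n),
 \label{eq:dimension}
\end{equation}
every state has a correct report in $\cF_{W,j}$.

\subsection{Main theorem and copy rates}

\begin{theorem}[Copy thresholds for partial stabilizer learning]
\label{thm:main}
For each prime $p$ there is a constant $C$ such that the following bounds hold for all $n\ge1$ and $k\ge0$.

\medskip\noindent\textbf{(1) Arbitrary reports.}
Every task $R$ satisfies
\[
 P_k(R)\le P_0(R)+C\sqrt{A(R)\,p^{k-n}}.
\]

\medskip\noindent\textbf{(2) Arbitrary stabilizer families.}
Every nonempty family $\cF$ of $j$-dimensional isotropic subspaces, with $j\ge1$ and $\tau=\tau(\cF)$, satisfies
\[
 P_k(\cF)\le Cp^{\,k-\min\{n,\tau-j\}},
 \qquad
 1-P_k(\cF)\le Cp^{\,\tau+j-k}\quad\text{if }k\le n.
\]

\medskip\noindent\textbf{(3) Linear constraints.}
Every subspace $W$ of dimension $w$ and every $1\le j\le n-w$ satisfy
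\[
 P_k(\cF_{W,j})\le Cp^{\,k-\min\{n,w+2j\}},
 \qquad
 1-P_k(\cF_{W,j})\le Cp^{\,w+2j-k}\quad\text{if }k\le n.
\]
\end{theorem}

The restriction $k\le n$ applies only to the two direct bounds. Above $n$, they are supplemented by Eq.~\eqref{eq:identification}.

To express the theorem in copy numbers, fix $0<\epsilon<1$ and let $k_\epsilon$ be the least $k$ with $P_k\ge\epsilon$. Then
\begin{align*}
 k_\epsilon(R)&\ge n-\log_pA(R)-O(1)
 &&\text{if }P_0(R)\le\epsilon-\Omega(1),\\
 \bigl|k_\epsilon(\cF)-\min\{n,\tau(\cF)\}\bigr|&\le j+O(1)
 &&\text{if }P_\infty(\cF)\ge\epsilon+\Omega(1),\\
 k_\epsilon(\cF_{W,j})&=\min\{n,w+2j\}+O(1).
\end{align*}
In particular, consider any sequence of families with $j=o(n)$, $P_\infty\to1$, and $\tau/n\to\alpha$. Its copy rate $\lim k_\epsilon/n$ equals $\min\{1,\alpha\}$. All the converse bounds also apply to the worst-case criterion.

\section{Auxiliary subspace-state model and Gram spectra}
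\label{sec:auxiliary}

We first compare stabilizer search with an experiment that carries no eigenvalue information. We then diagonalize the Gram matrices of both experiments.

\subsection{Comparison with the original experiment}

For $L\in\Lambda_n$, define
\[
 \ket L:=p^{-n/2}\sum_{v\in L}\ket v\in\mathbb C^V,
 \qquad\text{so that}\qquad \braket{L}{L'}=p^{-r(L,L')}.
\]
Let $Q_\ell(\cF)$ be the optimal probability of reporting some $K\in\cF$ with $K\subseteq L$, given $\ket L^{\otimes\ell}$ for uniform $L$. For $m\ge1$, define a matrix on $\Stab$ by
\begin{equation}
 H_m(x,x'):=|\braket{x}{x'}|^{2m}
 =p^{-(m-1)r(L_x,L_{x'})}\,|\braket{x}{x'}|^2 .
 \label{eq:Hm}
\end{equation}
The second expression follows from Eq.~\eqref{eq:overlap}.

\begin{lemma}[Two copies correspond to one subspace state]
\label{lem:comparison}
Let $2m$ be a positive multiple of $4p$. For suitable phases, the vectors $\ket x^{\otimes2m}$ have Gram matrix $H_m$. Moreover, every family $\cF$ satisfies
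\[
 Q_{m-1}(\cF)\le P_{2m}(\cF)\le Q_m(\cF).
\]
\end{lemma}

\begin{proof}
Up to a global phase, a stabilizer state is a uniform superposition over an affine subspace with quadratic phases \cite{DDM,HDDM}. For odd $p$ the phases are $e^{2\pi\mathrm iq/p}$ with $q$ a polynomial of degree at most two. For $p=2$ they are $\mathrm i^q$ with $q$ a $\mathbb Z_4$-valued quadratic function. With these representatives, $\braket{x}{x'}$ is zero or a positive multiple of a quadratic Gauss sum over an affine subspace. For odd $p$, diagonalization shows that the phase of a nonzero Gauss sum is a $p$th root of unity times a fourth root of unity. For $p=2$ it is an eighth root of unity \cite{Brown}. Thus $\braket{x}{x'}^{4p}\ge0$, which proves the first claim.

Put $\ket{\xi_x}:=p^{-n/2}\sum_{v\in L_x}\chi_x(v)\ket v$. By Eqs.~\eqref{eq:overlap} and \eqref{eq:Hm}, the vectors $\ket{L_x}^{\otimes(m-1)}\otimes\ket{\xi_x}$ also have Gram matrix $H_m$. They are therefore related to the vectors $\ket x^{\otimes2m}$ by an isometry and give the same optimum. Discarding the last factor proves the lower bound.

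Correctness depends only on $L_x$, so we may average over the states above each $L$. This replaces the last factor by $p^{-n}\sum_{v\in L}\ket v\!\bra v$, which is obtained by measuring one copy of $\ket L$. The upper bound follows.
\end{proof}

\subsection{Levels of functions on Lagrangian subspaces}

We need the spectrum in every dimension $u\le n$. For an integer $\ell\ge0$, let $G^{(u)}_\ell$ be the matrix on $\Lambda_u$ with entries $p^{-\ell r(L,L')}$. Write $\one_U$ for the indicator function of $\Lambda(U)$, and set
\[
 \cU_i^{(u)}:=\operatorname{span}\{\one_U:U\text{ isotropic},\ \dim U\le i\}\subseteq\mathbb C^{\Lambda_u}.
\]
These spaces increase from the constants at $i=0$ to the whole space at $i=u$. The orthogonal complement of $\cU_{i-1}^{(u)}$ in $\cU_i^{(u)}$ is called \emph{level $i$}, with $\cU_{-1}^{(u)}=\{0\}$. The next lemma is a form of the classical dual polar spectrum \cite{Stanton,BCN}. We include a short proof.

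\begin{lemma}[Spectrum on Lagrangian subspaces]
\label{lem:spectrum}
The matrix $G^{(u)}_\ell$ acts on level $i$ as the scalar
\[
 g_i(u,\ell):=\prod_{a=0}^{i-1}(1-p^{a-\ell})\prod_{a=1}^{u-i}(1+p^{a-\ell}).
\]
\end{lemma}

\begin{proof}
Let $U$ be isotropic of dimension $i$, let $L\in\Lambda_u$, and put $t:=\dim(L\cap U)$. The subspace $L_U:=(L\cap U^\perp)+U$ is a Lagrangian containing $U$. Every $L'\in\Lambda(U)$ lies in $U^\perp$, so $L_U\cap L'=(L\cap L')+U$. Hence $r(L,L')=r(L_U,L')+i-t$. Applying Eq.~\eqref{eq:shells} in $U^\perp/U$ gives
\[
 (G^{(u)}_\ell\one_U)(L)=p^{-\ell i}\,p^{\ell t}\prod_{a=1}^{u-i}(1+p^{a-\ell}).
\]
Sorting the $\ell$-tuples of vectors in $L\cap U$ by their span gives
\[
 p^{\ell t}=\sum_{U'\subseteq U}\one_{U'}(L)\prod_{a=0}^{\dim U'-1}(p^\ell-p^a).
\]
The term $U'=U$ contributes $g_i(u,\ell)\one_U$ to $G^{(u)}_\ell\one_U$, and all other terms lie in $\cU_{i-1}^{(u)}$. The matrix therefore preserves each $\cU_i^{(u)}$ and acts on $\cU_i^{(u)}/\cU_{i-1}^{(u)}$ as $g_i(u,\ell)$. It is real and symmetric, so it also preserves each level.
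\end{proof}

The numbers $g_i(u,\ell)$ are nonincreasing in $i$ and vanish exactly when $i>\ell$. To estimate them, define for every integer $t$
\[
 \varphi(t):=\prod_{e=-\infty}^{t}(1+p^e).
\]
This function is increasing and satisfies $\varphi(t-1)\le p^{-t}\varphi(t)$. The second product in $g_i(u,\ell)$ equals $\varphi(u-i-\ell)/\varphi(-\ell)$, and the first lies in $[\kappa,1]$ when $i\le\ell$. Therefore
\begin{equation}
 g_i(u,\ell)\le\varphi(u-i-\ell)\quad\text{for all }i,
 \qquad
 g_i(u,\ell)\ge c\,\varphi(u-i-\ell)\quad\text{for }i\le\ell.
 \label{eq:g-bounds}
\end{equation}

\begin{lemma}[Weight of the low levels]
\label{lem:low}
For $0\le s\le\min\{u,\ell\}$, the trace of $G_\ell^{(u)}$ on $\cU_s^{(u)}$ is at most
\[
 C\,|\Lambda_u|\prod_{e=u-s-\ell+1}^{u-2s}(1+p^e)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $d_i$ be the dimension of level $i$. The matrix $G_s^{(u)}$ has unit diagonal, so $\sum_{i\le s}d_ig_i(u,s)=|\Lambda_u|$. For $i\le s$, Eq.~\eqref{eq:g-bounds} gives
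\[
 \frac{g_i(u,\ell)}{g_i(u,s)}\le C\prod_{e=u-i-\ell+1}^{u-i-s}(1+p^e)^{-1}.
\]
The right-hand side is largest at $i=s$. Multiplying by $d_ig_i(u,s)$ and summing proves the bound.
\end{proof}

The matrices $H_m$ reduce to the same calculation. For qubits, the Gram spectrum at every copy number is given in \cite{HLcurve}.

\begin{lemma}[Spectrum on stabilizer states]
\label{lem:signed}
For $m\ge1$, the matrix $H_m$ is unitarily equivalent to the direct sum of one copy of $G_{m-1}^{(n)}$ and $p^{2n}-1$ copies of $G_{m-1}^{(n-1)}$. The constant functions correspond to level zero of the first summand.
\end{lemma}

\begin{proof}
For $v\in V$ and a function $f$ on the Lagrangians containing $v$, put $f_v(x):=\chi_x(v)f(L_x)$ if $v\in L_x$, and $f_v(x):=0$ otherwise. On the states above a fixed $L$, the functions $x\mapsto\chi_x(v)$ with $v\in L$ form an orthogonal basis, and each has squared norm $p^n$. Hence the spaces $\{f_v\}$, indexed by $v\in V$, decompose $\mathbb C^{\Stab}$ orthogonally.

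Insert Eq.~\eqref{eq:overlap} into Eq.~\eqref{eq:Hm} and use the same orthogonality above each $L'$. This shows that $(H_mf_v)(x)$ vanishes when $v\notin L_x$, and otherwise equals
\[
 \chi_x(v)\sum_{L'\ni v}p^{-(m-1)r(L_x,L')}f(L').
\]
The Lagrangians containing $v$ form $\Lambda_n$ when $v=0$ and a copy of $\Lambda_{n-1}$ when $v\ne0$.
\end{proof}

\subsection{The synthesis and frame operators}
\label{subsec:frame}

The search bounds use the following notation, for $2\ell\le n$. Put $\ket{\psi_L}:=\ket L^{\otimes\ell}$, and let $\Phi$ map the basis vector of $\mathbb C^{\Lambda_n}$ at $L$ to $\ket{\psi_L}$. Then
\[
 G:=\Phi^\dagger\Phi=G_\ell^{(n)},
 \qquad
 S:=\Phi\Phi^\dagger=\sum_L\ket{\psi_L}\!\bra{\psi_L}
\]
have the same nonzero eigenvalues. Let $\Pi$ be the projector onto the support of $S$. Equation~\eqref{eq:g-bounds} gives
\begin{equation}
 S\ge\gamma\Pi,\qquad \gamma:=g_\ell(n,\ell)\ge c\,\varphi(n-2\ell).
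 \label{eq:gamma}
\end{equation}

\section{Converse}
\label{sec:converse}

We first bound the correlation between the state and any measurement outcome. We then turn to stabilizer search, where a common reduction leads to separate bounds for arbitrary families and for linear constraints.

\subsection{Correlation between the state and a measurement outcome}

\begin{proposition}[Maximal correlation]
\label{prop:correlation}
Let $x$ be uniform, and let $Y$ be the outcome of any POVM on $\rho_x^{\otimes k}$. For all real functions $f$ and $h$ with $\E f(x)=0$,
\[
 \bigl(\E f(x)h(Y)\bigr)^2\le Cp^{k-n}\,\E f(x)^2\;\E h(Y)^2 .
\]
\end{proposition}

\begin{proof}
By adding at most $4p$ unused copies, we may assume that $k=2m$ is a positive multiple of $4p$. If $k>n$, the claim follows from Cauchy--Schwarz, so let $k\le n$.

Put $S':=\sum_x\rho_x^{\otimes k}$, with support projector $\Pi'$. By Lemma~\ref{lem:comparison}, its nonzero eigenvalues are those of $H_m$. By Lemma~\ref{lem:signed}, they have the form $g_i(u,m-1)$ with $u\ge n-1$ and $i\le m-1$. Equation~\eqref{eq:g-bounds} gives $S'\ge c\,\varphi(n-k+1)\Pi'$.

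Next put $T_f:=\sum_xf(x)\rho_x^{\otimes k}$, so that $\Tr T_f^2=\langle f,H_kf\rangle$. On functions of mean zero, the eigenvalues of $H_k$ are $g_i(n,k-1)$ with $i\ge1$ and $g_i(n-1,k-1)$ with $i\ge0$. All of them are at most $\varphi(n-k)$. Thus
\[
 \Tr T_f^2\le\varphi(n-k)\,|\Stab|\,\E f(x)^2 .
\]

Finally, let $B:=\sum_yh(y)M_y$. Expanding $\sum_y(h(y)-B)M_y(h(y)-B)\ge0$ gives $B^2\le\sum_yh(y)^2M_y$. Hence
\[
 \Tr(\Pi'B\Pi')^2\le\Tr[\Pi'B^2]
 \le\frac{C\Tr[S'B^2]}{\varphi(n-k+1)}
 \le\frac{C\,|\Stab|\,\E h(Y)^2}{\varphi(n-k+1)}.
\]
Now $\E f(x)h(Y)=\Tr[\Pi'B\Pi'\,T_f]/|\Stab|$. The Hilbert--Schmidt Cauchy--Schwarz inequality and $\varphi(n-k)\le p^{k-n-1}\varphi(n-k+1)$ complete the proof.
\end{proof}

\subsection{Removing the high levels from a search problem}

Assume $2\ell\le n$ for the rest of this section. For an isotropic subspace $U$, let $E_U$ be the orthogonal projector of $\mathbb C^{\Lambda_n}$ onto
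\[
 \operatorname{span}\{\one_{U'}:U'\supseteq U\text{ isotropic},\ \dim U'\le\ell\}.
\]
In particular, $E_U=0$ when $\dim U>\ell$.

\begin{lemma}[Reduction to the low levels]
\label{lem:reduction}
Let $\{M_U\}$ be a POVM on $\ket{\psi_L}$ whose outcomes are isotropic subspaces of any dimensions. For uniform $L$, the probability that the outcome is contained in $L$ is at most
\[
 Cp^{2\ell-n}+\frac1{|\Lambda_n|}\sum_U\Tr[M_U\Phi E_U\Phi^\dagger].
\]
\end{lemma}

\begin{proof}
Let $D_U$ project onto the functions supported on $\Lambda(U)$. The probability in question is $|\Lambda_n|^{-1}\sum_U\Tr[M_U\Phi D_U\Phi^\dagger]$.

Put $d:=\dim U$ and identify $\Lambda(U)$ with $\Lambda_{n-d}$. The principal submatrix of $G$ on $\Lambda(U)$ is then $G_\ell^{(n-d)}$, and $D_U-E_U$ projects onto its levels $i\ge\ell-d+1$. By Eq.~\eqref{eq:g-bounds},
\[
 \|\Phi(D_U-E_U)\Phi^\dagger\|=\|(D_U-E_U)G(D_U-E_U)\|\le\varphi(n-2\ell-1).
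\]
The operator on the left is supported on $\Pi$. Equation~\eqref{eq:gamma} therefore gives
\[
 \Phi(D_U-E_U)\Phi^\dagger\le Cp^{2\ell-n}S .
\]
This bound does not depend on $U$, and $\sum_U\Tr[M_US]=|\Lambda_n|$.
\end{proof}

\subsection{Arbitrary families and fractional covers}

A \emph{fractional cover} of $\cF$ is a nonnegative function $\lambda$ on isotropic subspaces such that $\sum_{U\subseteq K}\lambda(U)\ge1$ for every $K\in\cF$. Define
\begin{equation}
 \nu_t(\cF):=\min_\lambda\sum_U\lambda(U)\,p^{-(2n-t)\dim U}.
 \label{eq:nu}
\end{equation}
The zero subspace alone is a cover, so $0<\nu_t(\cF)\le1$.

\begin{proposition}[Covering bound]
\label{prop:cover}
For $2\ell\le n$, one has $Q_\ell(\cF)\le C\bigl(p^{2\ell-n}+\nu_{2\ell}(\cF)\bigr)$.
\end{proposition}

\begin{proof}
Fix a POVM $\{M_K\}_{K\in\cF}$ and a fractional cover $\lambda$. After outcome $K$, report a subspace $U\subseteq K$ with probability $\lambda(U)/\sum_{U'\subseteq K}\lambda(U')$. The new report is contained in $L$ whenever $K$ is, and the new effects satisfy $M'_U\le\lambda(U)I$. By Lemma~\ref{lem:reduction}, the success probability is at most
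\[
 Cp^{2\ell-n}+\sum_U\lambda(U)\frac{\Tr[GE_U]}{|\Lambda_n|}.
\]
For $d=\dim U\le\ell$, apply Lemma~\ref{lem:low} with $u=n-d$ and $s=\ell-d$. Together with Eq.~\eqref{eq:contain}, it gives
\[
 \frac{\Tr[GE_U]}{|\Lambda_n|}
 \le Cp^{-nd+d(d-1)/2}\prod_{e=n-2\ell+1}^{n-2\ell+d}p^{-e}
 \le Cp^{-(2n-2\ell)d}.
\]
For $d>\ell$ the trace is zero. Minimizing over $\lambda$ proves the proposition.
\end{proof}

\subsection{Linear constraints}

For $\cF_{W,j}$, adding the weights of individual subspaces loses too much. We instead place the ranges of all the $E_K$ inside one space of small weight. The count requires an elementary transversality estimate.

\begin{lemma}[Transverse Lagrangians]
\label{lem:transverse}
Let $M$ be a subspace of dimension at most $u$ in a symplectic space of dimension $2u$. At least $c\,|\Lambda_u|$ Lagrangians intersect $M$ trivially.
\end{lemma}

\begin{proof}
Enlarge $M$ to dimension $u$. Generate a uniform Lagrangian through a chain $\{0\}=U_0\subset\dots\subset U_u$, where $U_{a+1}/U_a$ is a uniform line in $U_a^\perp/U_a$. Suppose that $U_a$ intersects both $M$ and $M^\perp$ trivially, and put $b:=u-a$. Then $M\cap U_a^\perp=(M^\perp+U_a)^\perp$ has dimension $b$, and so does $M^\perp\cap U_a^\perp$. If the new line avoids their images in the $2b$-dimensional space $U_a^\perp/U_a$, then $U_{a+1}$ again intersects $M$ and $M^\perp$ trivially. This happens with probability at least
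\[
 1-2\,\frac{p^b-1}{p^{2b}-1}=\frac{p^b-1}{p^b+1}.
\]
The product of these numbers over all $b\ge1$ is positive.
\end{proof}

\begin{proposition}[Converse for linear constraints]
\label{prop:linear}
For $2\ell\le n$, one has
\[
 Q_\ell(\cF_{W,j})\le C\bigl(p^{2\ell-n}+p^{2\ell-w-2j}\bigr).
\]
\end{proposition}

\begin{proof}
If $j>\ell$, every $E_K$ vanishes and Lemma~\ref{lem:reduction} suffices. Otherwise put $s:=\ell-j$, so that $0\le s<\ell$.

\medskip\noindent\textbf{Step 1: Partition of the inputs.}
Partition $\Lambda_n$ into the nonempty classes $\mathcal C_B:=\{L:L\cap W^\perp=B\}$. Each class lies in $\Lambda(B)\cong\Lambda_u$, where $u:=n-\dim B$. By Eq.~\eqref{eq:dimension}, $u=w-\dim(L\cap W)$ for every $L\in\mathcal C_B$.

A Lagrangian $L\supseteq B$ belongs to $\mathcal C_B$ exactly when $L/B$ intersects $(W^\perp\cap B^\perp)/B$ trivially. The latter space has dimension at most $u$, because the class is nonempty. Lemma~\ref{lem:transverse} gives $|\Lambda_u|\le C|\mathcal C_B|$.

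\medskip\noindent\textbf{Step 2: A common space for all reports.}
Let $K\in\cF_{W,j}$, and let $U\supseteq K$ be isotropic with $\dim U\le\ell$. Suppose that $\one_U$ does not vanish on $\mathcal C_B$. Some $L\in\mathcal C_B$ then contains $U$, and so $K\subseteq L\cap W^\perp=B$. It follows that $U+B$ is isotropic and $\dim\bigl((U+B)/B\bigr)\le s$. Moreover, $\one_U=\one_{U+B}$ on $\mathcal C_B$.

Let $E^B$ project onto the restrictions to $\mathcal C_B$ of functions in $\cU_s^{(u)}$, extended by zero. If $s>u$, we read $\cU_s^{(u)}$ as the whole space. The sum $E:=\sum_BE^B$ is an orthogonal projector, and the preceding paragraph shows that $E_K\le E$ for every $K\in\cF_{W,j}$. Hence every POVM satisfies
\[
 \sum_K\Tr[M_K\Phi E_K\Phi^\dagger]\le\Tr[GE]=\sum_B\Tr[GE^B].
\]

\medskip\noindent\textbf{Step 3: Weight of the common space.}
The projector $E^B$ is supported on $\Lambda(B)$ and has rank at most $\dim\cU_s^{(u)}$. The largest eigenvalues of $G_\ell^{(u)}$ belong to its lowest levels. By Ky Fan's maximum principle, $\Tr[GE^B]$ is at most the trace of $G_\ell^{(u)}$ on $\cU_s^{(u)}$. Keeping only the factor $e=u-2s$ in Lemma~\ref{lem:low} gives
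\[
 \Tr[GE^B]\le C\,|\Lambda_u|\,p^{2s-u}.
\]
When $s>u$, the same bound holds because the full trace is $|\Lambda_u|$. Step~1 now yields
\[
 \frac{\Tr[GE]}{|\Lambda_n|}\le Cp^{2s-w}\,\E_L|L\cap W|
 =Cp^{2s-w}\Bigl(1+\frac{p^w-1}{p^n+1}\Bigr)\le2Cp^{2\ell-2j-w}.
\]
Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\section{Direct bound and proof of the main theorem}
\label{sec:direct}

We construct a measurement from any probability distribution $\mu$ on $\cF$. For a subspace $U$, write $\mu[U]:=\mu\{K:K\supseteq U\}$, and define
\begin{equation}
 e_d(\mu):=\sum_{\dim U=d}\mu[U]^2,
 \qquad
 \cE_s(\mu):=\sum_{d=1}^je_d(\mu)\,p^{(2n-s+1)d}.
 \label{eq:energy}
\end{equation}
Thus $e_d(\mu)$ is the expected number of $d$-dimensional subspaces shared by two independent samples from $\mu$. Since $\sum_{\dim U=d}\mu[U]=\gb{j}{d}$,
\begin{equation}
 e_d(\mu)\le\kappa^{-1}p^{d(j-d)}\max_{\dim U=d}\mu[U].
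 \label{eq:ed}
\end{equation}
We will show that the energy $\cE_s(\mu)$ bounds the failure probability both for $s$ copies and for $s$ random Pauli operators.

\subsection{A second-moment measurement}

The next lemma normalizes a family of operators by a square root, as in the pretty good measurement \cite{HW}. We use the notation of Subsection~\ref{subsec:frame} and put $\sigma:=S/|\Lambda_n|$.

\begin{lemma}[Normalization of error-free operators]
\label{lem:second}
For $K\in\cF$, let $F_K\ge0$ satisfy $F_K\ket{\psi_L}=0$ whenever $K\not\subseteq L$. Put $F:=\sum_KF_K$ and $Z:=\Pi F\Pi$. Then
\[
 1-Q_\ell(\cF)\le\Tr[\sigma(Z-\Pi)^2].
\]
\end{lemma}

\begin{proof}
We may assume $Z\ne0$. With inverses taken on the support, the effects $Z^{-1/2}F_KZ^{-1/2}$ sum to a projector and can be completed to a POVM. Put $F^L:=\sum_{K\subseteq L}F_K$, so that $F^L\ket{\psi_L}=F\ket{\psi_L}$. The success probability on input $L$ is at least $s_L:=\bra{\psi_L}Z^{-1/2}F^LZ^{-1/2}\ket{\psi_L}$. Cauchy--Schwarz gives
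\[
 \bra{\psi_L}Z^{1/2}\ket{\psi_L}
 =\bra{\psi_L}F^LZ^{-1/2}\ket{\psi_L}
 \le\sqrt{\bra{\psi_L}Z\ket{\psi_L}\,s_L}.
\]
Write $m_a:=\Tr[\sigma Z^a]$. Averaging over $L$ and applying Cauchy--Schwarz again gives $m_{1/2}^2\le m_1\,\E s_L$. H\"older's inequality for the spectral distribution of $Z$ gives $m_1^3\le m_{1/2}^2m_2$. Therefore
\[
 \E s_L\ge m_1^2/m_2\ge2m_1-m_2=1-\Tr[\sigma(Z-\Pi)^2].\qedhere
\]
\end{proof}

\subsection{Orthogonal pairs of subspaces}

Two reports can be correct for the same state only if they are orthogonal. The following estimate bounds how often this happens. It is an instance of Lindsey's inner-product bound, as used in \cite{CG}.

\begin{lemma}[Orthogonality estimate]
\label{lem:orthogonal}
Let $\mu$ be a nonnegative measure, not necessarily normalized, on the $j$-dimensional subspaces of a symplectic space $V$ of dimension $2n$. With $e_d(\mu)$ as in Eq.~\eqref{eq:energy},
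\[
 p^{j^2}\sum_{K\perp K'}\mu(K)\mu(K')\le\sum_{d=0}^jp^{nd}e_d(\mu).
\]
\end{lemma}

\begin{proof}
Put $\omega:=e^{2\pi\mathrm i/p}$. The symplectic form defines a linear functional $\beta$ on $K\otimes K'$, which vanishes exactly when $K\perp K'$. Thus $p^{j^2}\one\{K\perp K'\}=\sum_{X\in K\otimes K'}\omega^{\beta(X)}$.

A tensor of rank $d$ has exactly $|\GL(d,\F_p)|$ representations $\sum_{a=1}^dv_a\otimes v_a'$, and in each of them both $d$-tuples are linearly independent. For $v\in V^d$, let $f(v):=\mu[\operatorname{span}v]$ if $v$ is linearly independent, and $f(v):=0$ otherwise. After summation against $\mu(K)\mu(K')$, the tensors of rank $d$ contribute
\[
 \frac1{|\GL(d,\F_p)|}\sum_{v,v'\in V^d}f(v)f(v')\,\omega^{\sum_a\spair{v_a}{v_a'}} .
\]
The matrix of phases is $p^{nd}$ times a unitary, and $\sum_vf(v)^2=|\GL(d,\F_p)|\,e_d(\mu)$. The contribution therefore has modulus at most $p^{nd}e_d(\mu)$.
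\end{proof}

\subsection{Finite error bound}

\begin{proposition}[Energy bound for stabilizer search]
\label{prop:direct}
Let $1\le j\le\ell\le n/2$. Every probability distribution $\mu$ on $\cF$ satisfies
\[
 1-Q_\ell(\cF)\le C\,\cE_{2\ell}(\mu).
\]
\end{proposition}

\begin{proof}
Write $\cE:=\cE_{2\ell}(\mu)$ and $\theta:=p^{2n-2\ell+1}$, so that $\cE=\sum_{d\ge1}e_d(\mu)\theta^d$. For $d\le n$, the number of linearly independent, pairwise orthogonal $d$-tuples in $V$ is
\[
 N_d=\prod_{a=0}^{d-1}(p^{2n-a}-p^a)=p^{2nd-d(d-1)/2}\prod_{a=0}^{d-1}(1-p^{2a-2n}).
\]

\medskip\noindent\textbf{Step 1: Reduction to a classical variance.}
Let $F_K$ be $N_j\mu(K)/|\GL(j,\F_p)|$ times the projector onto the basis states $\ket{v_1,\dots,v_\ell}$ for which $v_1,\dots,v_j$ is a basis of $K$. These operators satisfy the hypothesis of Lemma~\ref{lem:second}. For $T:=L\cap L'$, direct summation over $T^\ell$ gives
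\[
 \bra{\psi_L}(F-I)\ket{\psi_{L'}}=p^{-\ell r(L,L')}\bigl(z(T)-1\bigr),
 \qquad
 z(T):=\frac{N_j}{|T|^j}\,\mu\{K:K\subseteq T\}.
\]
Put $\Delta:=Z-\Pi=\Pi(F-I)\Pi$. Equation~\eqref{eq:gamma} implies $\gamma\Tr[S\Delta^2]\le\Tr[S\Delta S\Delta]$. Hence
\[
 1-Q_\ell(\cF)\le\frac1{\gamma|\Lambda_n|}\sum_{L,L'}p^{-2\ell r(L,L')}\bigl(z(L\cap L')-1\bigr)^2 .
\]
In the rest of the proof, $\E$ refers to a pair $(L,L')$ drawn with probability proportional to $p^{-2\ell r(L,L')}$. The total weight is $|\Lambda_n|\,g_0(n,2\ell)$, and $g_0(n,2\ell)\le\varphi(n-2\ell)\le C\gamma$. Therefore
\begin{equation}
 1-Q_\ell(\cF)\le C\,\E\bigl(z(T)-1\bigr)^2 .
 \label{eq:variance}
\end{equation}

\medskip\noindent\textbf{Step 2: The distribution of $T$ and the first moment.}
Put $t:=\dim T=n-r(L,L')$. For $1\le i\le j$, Eq.~\eqref{eq:g-bounds} and $2\ell\le n$ give
\begin{equation}
 \E p^{-it}=p^{-in}\frac{g_0(n,2\ell-i)}{g_0(n,2\ell)}
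 \le Cp^{-in}\prod_{e=n-2\ell+1}^{n-2\ell+i}(1+p^e)
 \le Cp^{-2\ell i+i(i+1)/2}.
 \label{eq:tmoments}
\end{equation}
Thus $T$ rarely has dimension much below $2\ell$, although the learner holds only $\ell$ subspace states. This is the source of the gain over Bell sampling.

Given $t$, the subspace $T$ is uniform among isotropic subspaces of dimension $t$, by symplectic invariance. A fixed isotropic subspace of dimension $d$ therefore lies in $T$ with conditional probability
\begin{equation}
 N_d^{-1}\prod_{a=0}^{d-1}(p^t-p^a)\le p^{td}/N_d .
 \label{eq:inT}
\end{equation}
It follows that $\E[z\mid t]=\prod_{a=0}^{j-1}(1-p^{a-t})\ge1-p^{j-t}$. By Eq.~\eqref{eq:tmoments},
\begin{equation}
 \E z\ge1-Cp^{j-2\ell}.
 \label{eq:first}
\end{equation}

\medskip\noindent\textbf{Step 3: The second moment.}
For independent samples $K,K'$ from $\mu$, let $o_i$ be the probability that $K\perp K'$ and $\dim(K\cap K')=i$. Only orthogonal pairs can lie in $T$ together. Applying Eq.~\eqref{eq:inT} to $K+K'$ gives
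\[
 \E[z^2\mid t]\le\sum_{i=0}^jo_i\,p^{-it}\frac{N_j^2}{N_{2j-i}}.
\]
Since $2j\le n$, one has $\prod_{a=0}^{2j-1}(1-p^{2a-2n})\ge1-p^{4j-2n}/3\ge(1+p^{4j-2n})^{-1}$. The formula for $N_d$ then gives
\[
 \frac{N_j^2}{N_{2j-i}}\le(1+p^{4j-2n})\,p^{2ni+(j-i)^2-i(i-1)/2}.
\]
Averaging over $t$ with Eq.~\eqref{eq:tmoments}, we obtain
\[
 \E z^2\le(1+p^{4j-2n})\Bigl(o_0\,p^{j^2}+C\sum_{i=1}^jo_i\,p^{(j-i)^2}\theta^i\Bigr).
\]

Lemma~\ref{lem:orthogonal} gives $o_0p^{j^2}\le1+\sum_{d\ge1}p^{nd}e_d(\mu)$. For $i\ge1$, fix an isotropic subspace $U$ of dimension $i$, restrict $\mu$ to the subspaces containing $U$, and apply the lemma in $U^\perp/U$. Summing over $U$ gives
\[
 o_i\,p^{(j-i)^2}\le\sum_{d=0}^{j-i}p^{(n-i)d}\gb{i+d}{i}e_{i+d}(\mu)
 \le\kappa^{-1}\sum_{d=0}^{j-i}p^{nd}e_{i+d}(\mu).
\]
The assumption $2\ell\le n$ means that $p^n\le\theta/p$. Hence $\sum_{i+d=b}\theta^ip^{nd}\le2\theta^b$ for every $b$, and
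\begin{equation}
 \E z^2\le(1+p^{4j-2n})(1+C\cE).
 \label{eq:secondmoment}
\end{equation}

\medskip\noindent\textbf{Step 4: Combining the estimates.}
Equations~\eqref{eq:first} and \eqref{eq:secondmoment} give
\[
 \E(z-1)^2\le C\bigl(\cE+p^{4j-2n}+p^{j-2\ell}\bigr).
\]
Both of the last two terms are at most $p^{2j-2\ell}$, because $j\le\ell\le n/2$. Each $K$ contains at least $p^{j-1}$ lines, and $V$ contains at most $p^{2n}$ lines. Cauchy--Schwarz therefore gives $e_1(\mu)\ge p^{2j-2-2n}$, and so $\cE\ge p^{2j-2\ell-1}$. Thus $\E(z-1)^2\le C\cE$, and Eq.~\eqref{eq:variance} proves the proposition.
\end{proof}

\subsection{Covers, energies, and random Pauli operators}

The converse is expressed through $\nu_t$ and the direct bound through $\cE_s$. The next lemma relates both to the random Pauli threshold.

\begin{lemma}[Comparison with the random Pauli threshold]
\label{lem:classical}
Let $\cF$ be a nonempty family of $j$-dimensional isotropic subspaces, and put $\tau:=\tau(\cF)$.

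\smallskip\noindent\textbf{(1)}
For $j\le s\le2n$ and every distribution $\mu$ on $\cF$, one has $1-C\cE_s(\mu)\le b_s(\cF)\le\nu_s(\cF)$.

\smallskip\noindent\textbf{(2)}
For every integer $t\ge0$, one has $\nu_t(\cF)\le Cp^{t+j-\tau}$.

\smallskip\noindent\textbf{(3)}
Some distribution $\mu$ on $\cF$ satisfies $\cE_s(\mu)\le Cp^{\tau+j-s}$ for all $s\ge\tau+j$.
\end{lemma}

\begin{proof}
Let $T$ be a uniform $s$-dimensional subspace of $V$. It contains a fixed $d$-dimensional subspace with probability
\[
 \pi(d)=\prod_{a=0}^{d-1}\frac{\max\{p^s-p^a,0\}}{p^{2n}-p^a}\le p^{-(2n-s)d},
\]
and $\pi(d)\ge\kappa p^{-(2n-s)d}$ when $d\le s$. If $T$ contains a member of $\cF$, every fractional cover has $\sum_{U\subseteq T}\lambda(U)\ge1$. Taking expectations gives $b_s\le\nu_s$.

The variable $z:=\mu\{K:K\subseteq T\}/\pi(j)$ has mean one. The factors of $\pi$ are nonincreasing in $a$, so $\pi(2j-i)\pi(i)\le\pi(j)^2$ for $0\le i\le j$. Two independent samples from $\mu$ meet in dimension $i$ with probability at most $e_i(\mu)$. Consequently
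\[
 \E z^2\le1+\sum_{i=1}^j\frac{e_i(\mu)}{\pi(i)}\le1+C\cE_s(\mu).
\]
Chebyshev's inequality gives $1-b_s\le\Pr\{z=0\}\le C\cE_s(\mu)$, which proves (1).

Linear programming duality applied to Eq.~\eqref{eq:nu} gives a measure on $\cF$ of total mass $\nu_t$ that assigns mass at most $p^{-(2n-t)\dim U}$ to the members containing any $U$. Let $\mu_t$ be its normalization. By Eq.~\eqref{eq:ed}, for $s\ge t+j$,
\begin{equation}
 \cE_s(\mu_t)\le\frac1{\kappa\nu_t}\sum_{d\ge1}p^{(t+j-s)d-d(d-1)}\le\frac{Cp^{t+j-s}}{\nu_t}.
 \label{eq:spread}
\end{equation}
Since $\nu_\tau\ge b_\tau\ge1/2$, the choice $t=\tau$ proves (3).

Claim (2) follows from $\nu_t\le1$ when $t+j\ge\tau$. Otherwise take $s=\tau-1$ in (1) and in Eq.~\eqref{eq:spread}. This gives $1/2<1-b_{\tau-1}\le Cp^{t+j-\tau}/\nu_t$, as required.
\end{proof}

\subsection{Proof of the copy-threshold theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
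\noindent\textbf{Part (1): Arbitrary reports.}
Fix a POVM with outcome $Y$. Put $q_y:=\Pr\{Y=y\}$ and $\alpha_y:=\Pr\{(x,y)\in R\}$, so that $\sum_y\alpha_y=A(R)$. Apply Proposition~\ref{prop:correlation} with $f(x)=\one\{(x,y)\in R\}-\alpha_y$ and $h(Y)=\one\{Y=y\}$. This gives
\[
 \Pr\{Y=y,\ (x,y)\in R\}\le\alpha_yq_y+\sqrt{Cp^{k-n}\alpha_yq_y}.
\]
Now sum over $y$, using $\sum_y\alpha_yq_y\le P_0(R)$ and $\sum_y\sqrt{\alpha_yq_y}\le\sqrt{A(R)}$.

\medskip\noindent\textbf{Parts (2) and (3): Converses.}
Let $2\ell$ be the least multiple of $4p$ exceeding $k$, so that $2\ell\le k+4p$. If $2\ell>n$, both converse bounds are trivial for $C\ge p^{4p}$. Otherwise Lemma~\ref{lem:comparison} gives $P_k\le Q_\ell$. Proposition~\ref{prop:cover} and Lemma~\ref{lem:classical}(2) yield
\[
 P_k(\cF)\le C\bigl(p^{k-n}+p^{k+j-\tau}\bigr).
\]
Proposition~\ref{prop:linear} gives the converse in (3) in the same way.

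\medskip\noindent\textbf{Parts (2) and (3): Direct bounds.}
Put $t_0:=\tau+j$ in case (2) and $t_0:=w+2j$ in case (3). In both cases $t_0\ge2j$. We claim that the family carries a distribution $\mu$ with
\begin{equation}
 \cE_s(\mu)\le Cp^{t_0-s}\qquad(s\ge t_0).
 \label{eq:goodmeasure}
\end{equation}
In case (2), this is Lemma~\ref{lem:classical}(3).

In case (3), draw a uniform Lagrangian $L$ and then a uniform $j$-dimensional subspace $K$ of $L\cap W^\perp$. Let $\mu$ be the law of $K$. Given $L$, a fixed $d$-dimensional subspace $U\subseteq L\cap W^\perp$ lies in $K$ with probability at most $p^{-(n-w-j)d}$, by Eq.~\eqref{eq:dimension}. Equation~\eqref{eq:contain} therefore gives
\begin{equation}
 \mu[U]\le p^{-(2n-w-j)d+d(d-1)/2}.
 \label{eq:linearspread}
\end{equation}
By Eq.~\eqref{eq:ed}, $\cE_s(\mu)\le\kappa^{-1}\sum_{d\ge1}p^{(w+2j-s)d-d(d-1)/2}$. This proves Eq.~\eqref{eq:goodmeasure}.

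Now let $k\le n$. If $k<t_0+4p+2$, the direct bound is trivial for large $C$. Otherwise let $2\ell+2$ be the largest multiple of $4p$ not exceeding $k$. Then $2\ell\ge k-4p-2\ge t_0$, and in particular $j\le\ell\le n/2$. Lemma~\ref{lem:comparison}, Proposition~\ref{prop:direct}, and Eq.~\eqref{eq:goodmeasure} give
\[
 1-P_k\le1-Q_\ell\le C\cE_{2\ell}(\mu)\le Cp^{t_0-k}.\qedhere
\]
\end{proof}

\section{Particular tasks and the verification game}
\label{sec:special}

\subsection{Single-valued targets}

A function of the state defines a task with $A(R)=1$. Theorem~\ref{thm:main}(1) and Eq.~\eqref{eq:identification} give the following statement.

\begin{corollary}[No function has a copy-rate discount]
\label{cor:function}
Let $f$ be any function on $\Stab$, and let $0\le s\le n$. From $n-s$ copies, $f(x)$ can be determined with probability at most $\max_y\Pr\{f(x)=y\}+Cp^{-s/2}$. From $n+s$ copies, it can be determined with probability at least $1-Cp^{-s}$.
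\end{corollary}

For example, a random stabilizer state has full support in the computational basis with probability $\prod_{a=1}^n(1+p^{-a})^{-1}$, which stays away from zero and one. Deciding this single bit with small error is therefore as costly as identifying the state, up to $O(1)$ copies. The corollary applies equally to the entanglement entropy across a cut, to the minimum weight of a stabilizer, and to any canonically selected stabilizer.

\subsection{One stabilizer from a prescribed set}

\begin{corollary}[Search for one stabilizer]
\label{cor:lines}
Let $\cF$ be any nonempty set of lines in $V$, and put $t_\cF:=2n-\log_p|\cF|$. Then $P_k(\cF)\le Cp^{k-\min\{n,t_\cF\}}$ for all $k$, and $1-P_k(\cF)\le Cp^{t_\cF-k}$ for $k\le n$.
\end{corollary}

\begin{proof}
The family covers itself, so $\nu_s\le p^{s-t_\cF}$. The uniform distribution on $\cF$ has $\cE_s=p^{t_\cF-s+1}$. Lemma~\ref{lem:classical}(1) gives $|\tau(\cF)-t_\cF|\le C$, and Theorem~\ref{thm:main}(2) applies with $j=1$.
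\end{proof}

Here $A=|\cF|/(p^n+1)$, so $t_\cF=n-\log_pA+O(1)$. The discount allowed by Theorem~\ref{thm:main}(1) is thus attained for every such set with $A$ large, whatever its shape. For $0<\delta\le3/4$, there are $2^{n(h_2(\delta)+\delta\log_23)+o(n)}$ qubit Pauli operators of weight at most $\delta n$. This gives the copy rate quoted in Section~\ref{sec:introduction}.

\subsection{Prescribed measurements, subsystems, and verification}

For $W=\{0\}$, the threshold is $\min\{n,2j\}$. A learner with $n-s$ copies can obtain about $(n-s)/2$ independent stabilizers and no more, whereas $n+s$ copies give all $n$. If $W$ consists of all Pauli directions on $b$ prescribed qudits, the task is to find $j\le n-2b$ stabilizers supported on the remaining qudits. Its threshold is $\min\{n,2b+2j\}$.

In the setting of \cite{HL}, $W$ is isotropic of dimension $w=n-m$, and reports must also satisfy $K\cap W=\{0\}$. This condition leaves the converse valid. A correct report can violate it only if $L_x\cap W\ne\{0\}$, an event of probability at most $p^{w-n}$, and this term is absorbed by the direct bound. Finding any $j\le m$ of the complementary stabilizers therefore takes
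\[
 n-\max\{0,\,m-2j\}+O(1)
\]
copies. The case $j=m=\beta n+o(n)$ recovers the copy rate one of \cite{HL}.

The same threshold governs the verification payoff of \cite{HL}. The learner reports $K\in\cF_{W,j}$ together with an eigenvalue assignment $\eta$ on $K$. Its score is $\Tr[\Pi_{K,\eta}\rho_x]$, where $\Pi_{K,\eta}$ is the joint eigenspace projector. Let $\mathsf S_k$ be the optimal mean score.

\begin{corollary}[Verification threshold]
\label{cor:verification}
For $k\ge1$ and every integer $0\le D<j$,
\[
 P_{k-1}(\cF_{W,j})\le\mathsf S_k\le p^{-(D+1)}+Cp^{\,k+3D-\min\{n,w+2j\}}.
\]
\end{corollary}

\begin{proof}
For the lower bound, use the last copy to read the eigenvalues on $K$.

Expanding the projector shows that the score is $p^{-(j-\dim(K\cap L_x))}$ if $\eta$ agrees with $\chi_x$ on $K\cap L_x$, and zero otherwise. Let $q$ be the probability that an optimal learner achieves $\dim(K\cap L_x)\ge j-D$. Then $\mathsf S_k\le p^{-(D+1)}+q$.

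Measure $K$ on $D+2$ further copies. By the same score formula, the ratios of the last $D+1$ outcomes to the first are independent uniform characters of $K/(K\cap L_x)$. If this quotient has dimension at most $D$, their common kernel in $K$ equals $K\cap L_x$ with probability at least $1-p^{-1}\ge1/2$. Reporting a $(j-D)$-dimensional subspace of that kernel shows that $q\le2P_{k+D+2}(\cF_{W,j-D})$. Theorem~\ref{thm:main}(3) completes the proof.
\end{proof}

\section{Conclusions and outlook}
\label{sec:outlook}

A copy-rate discount requires many correct reports, and shortening a unique report does not provide one. For stabilizer search, the discount is governed by a classical threshold: below $n$, each copy is worth about one uniformly random Pauli operator. For linear constraints, the resulting cost is $\min\{n,w+2j\}+O(1)$.

Three questions remain. First, Theorem~\ref{thm:main}(2) does not determine the copy rate of an arbitrary family when $j$ is linear in $n$. We do not know whether its error $j$ can be replaced by $o(n)$. Fractional covers alone cannot achieve this. For $W=\{0\}$, Eq.~\eqref{eq:linearspread} gives $\nu_t=1$ already for $t\ge3j/2$, whereas the threshold is $\min\{n,2j\}$. A sharper general converse would need a substitute for the partition used in Proposition~\ref{prop:linear}.

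Second, the direct bounds below $n$ copies are proved for the uniform prior. Worst-case achievability is not addressed here, nor is the exact success probability inside the threshold windows.

Finally, the measurement of Lemma~\ref{lem:second} is collective and comes with no efficient implementation. It would be useful to know which families admit a polynomial-time measurement at the optimal copy rate.

\end{document}
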